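# Worst-case expected residuals: an elementary proof with the sharp ℓ₁ constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear estimation problems whose data depend affinely on a random vector, which may have any distribution with a prescribed mean and covariance. Calafiore, Topcu and El Ghaoui showed that the worst-case expected ℓ₂ residual is a Frobenius norm, and that the worst-case expected ℓ₁ residual lies between $2/\pi$ and $1$ times a sum of Euclidean norms. We prove this theorem from the Cauchy–Schwarz inequality and two explicit distributions, without duality, matrix inequalities or the matrix cube theorem. The proof shows that the ℓ₂ worst case is attained. It also improves $2/\pi$ to $\sqrt{2/\pi}$, the best constant valid in all dimensions. The two residual-at-risk theorems of the same authors are recovered by direct arguments.

*Keywords:* Uncertain least-squares; Moment problems; Extremal distributions; Value at risk; ℓ₁ norm approximation

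## 1. Introduction

A basic way to fit a parameter $\theta\in\mathbb R^n$ to data $A\in\mathbb R^{m,n}$, $b\in\mathbb R^m$ is to make $\|A\theta-b\|_p$ small, usually with $p=2$ or $p=1$. When the data are uncertain, so is this residual, and a criterion is needed for comparing two values of $\theta$. For bounded uncertainty one can use the largest possible residual [3]. For random uncertainty with a partly known law, one can use the largest possible expectation or quantile; see [8] for least squares and [5] for a survey.

Calafiore, Topcu and El Ghaoui [2] treat data that are affine in a random vector of known mean and covariance, with no restriction on its support. Their main result, [2, Theorem 1], evaluates the worst-case expected residual exactly for $p=2$, and within a factor $\pi/2$ for $p=1$. Their proof uses strong duality for moment problems to reach a semi-infinite linear matrix inequality (LMI). For $p=2$ it then applies an LMI robustness lemma from [4]. For $p=1$ it applies the matrix cube theorem of Ben-Tal and Nemirovski [1], dualizes a second time, and solves the dual by an eigenvalue computation.

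In this paper we work with the distributions themselves. Both upper bounds are then instances of $\mathrm E|X|\le(\mathrm EX^2)^{1/2}$, and each lower bound requires one example. For $p=2$ the example makes the residual norm constant. For $p=1$ it is the standard normal distribution, which loses a factor of at most $\sqrt{\pi/2}$ in every row at once. The whole proof consists of Lemmas 1 and 2 and the few lines after Theorem 1, and it relies on no result from the references.

The ingredients have precedents. Lemma 1 adapts a construction of Vandenberghe, Boyd and Comanor [11], who split mass between the two points where a line meets a quadric in order to attain generalized Chebyshev bounds. The rank-one decomposition of Sturm and Zhang [10] is a close relative. Gaussian test vectors are a standard way to assess a relaxation; they occur in [9], and inside the proof of the matrix cube theorem [1]. Lemma 2 is an elementary property of the folded normal mean [6], for which we claim no novelty. Our contribution is to show that these two facts replace the whole argument of [2], and give the optimal dimension-free constant.

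Section 2 fixes the setting and proves the two lemmas, and Section 3 proves the main theorem. Section 4, which is not needed for that proof, treats the residual-at-risk results of [2]. Section 5 gives an example and Section 6 concludes. Optimality of the constant is proved in Appendix A.

**Notation.** We write $\delta\sim(0,I)$ for a random vector with zero mean and identity covariance. The Frobenius norm is $\|\cdot\|_F$, the trace is $\mathrm{Tr}$, and $e_j$ is the $j$-th coordinate vector. For symmetric matrices, $X\succeq Y$ (resp. $X\succ Y$) means that $X-Y$ is positive semidefinite (resp. definite).

## 2. Problem setup and preliminaries

Let the data be

$$[A(\delta)\ \ b(\delta)]=[A_0\ \ b_0]+\sum_{j=1}^q\delta_j[A_j\ \ b_j],\qquad \delta\sim(0,I).$$

Other means and covariances reduce to this case by an affine change of variable. The residual vector is

$$A(\delta)\theta-b(\delta)=L(\theta)z,\qquad z\doteq\begin{bmatrix}\delta\\1\end{bmatrix},\qquad L(\theta)\doteq[B\ \ c]\in\mathbb R^{m,q+1},$$

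where $B$ has columns $B_j=A_j\theta-b_j$, and $c=A_0\theta-b_0$. We denote the rows of $L$ by $L_i^\top$, and omit $\theta$ when it is fixed. The condition $\delta\sim(0,I)$ says exactly that $\mathrm E\,zz^\top=I$. In particular,

$$\mathrm E\,(L_i^\top z)^2=\|L_i\|_2^2,\qquad \mathrm E\,\|Lz\|_2^2=\|L\|_F^2. \tag{1}$$

The two estimation problems of [2], for $p\in\{1,2\}$, are the following.

**Problem 1** (*Expected residual*). Minimize over $\theta$ the function

$$\psi_p(\theta)\doteq\sup_{\delta\sim(0,I)}\mathrm E\,\|L(\theta)z\|_p .$$

**Problem 2** (*Residual at risk*). Given $\epsilon\in(0,1)$, find the infimum of $\gamma\ge0$ over the pairs $(\theta,\gamma)$ such that

$$\sup_{\delta\sim(0,I)}\mathrm{Prob}\{\|L(\theta)z\|_p\ge\gamma\}\le\epsilon. \tag{2}$$

The next two lemmas supply the examples that we need.

**Lemma 1.** *For every $L\in\mathbb R^{m,q+1}$ there is a finitely supported $\delta\sim(0,I)$ such that $\|Lz\|_2=\|L\|_F$ with probability one.* ◁

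**Proof.** A coordinate $\delta_j$ with $B_j=0$ does not affect $Lz$, and can be taken to be an independent fair sign. We may therefore assume that $B$ has at least one column and that all its columns are nonzero.

The point $\delta=te_j$ satisfies $\|Lz\|_2=\|L\|_F$ exactly when

$$\|B_j\|_2^2\,t^2+2(c^\top B_j)\,t=\|B\|_F^2. \tag{3}$$

This equation has one positive and one negative root, so there is a zero-mean random variable $\xi_j$ taking these two values. Substituting $t=\xi_j$ in (3) and taking expectations gives $\mathrm E\,\xi_j^2=1/w_j$, where $w_j\doteq\|B_j\|_2^2/\|B\|_F^2$.

The weights $w_j$ sum to one. Choose an index $j$ with probability $w_j$, independently of the $\xi_j$, and set $\delta=\xi_je_j$. Then $\|Lz\|_2=\|L\|_F$, $\mathrm E\,\delta=0$, and

$$\mathrm E\,\delta\delta^\top=\sum_j w_j\,(\mathrm E\,\xi_j^2)\,e_je_j^\top=I.\qquad\square$$

**Lemma 2.** *Every normal random variable $X$, of any mean and any variance, satisfies $\mathrm E|X|\ge\sqrt{2/\pi}\,(\mathrm EX^2)^{1/2}$.* ◁

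**Proof.** The claim is clear for constant $X$. Otherwise, after scaling and a change of sign, $X=g+t$ with $g$ standard normal and $t\ge0$, so that $\mathrm EX^2=1+t^2$. Let $\varphi$ be the density of $g$, and put $P(t)=\int_{-t}^t\varphi$. Splitting the expectation at $g=-t$ and using $\varphi'(x)=-x\varphi(x)$, we get

$$f(t)\doteq\mathrm E|g+t|=2\varphi(t)+tP(t),\qquad f'(t)=P(t).$$

Hence

$$\frac{d}{dt}\,\frac{f(t)}{\sqrt{1+t^2}}=\frac{P(t)-2t\varphi(t)}{(1+t^2)^{3/2}}\ge0,$$

because $\varphi\ge\varphi(t)$ on $[-t,t]$. Thus $f(t)/\sqrt{1+t^2}\ge f(0)=\sqrt{2/\pi}$. □

## 3. The worst-case expected residual

Since $\sqrt{2/\pi}>2/\pi$, the following theorem contains [2, Theorem 1].

**Theorem 1.** *Let $\theta\in\mathbb R^n$ be given.*

1. *Case $p=1$: with $\overline\psi_1(\theta)\doteq\sum_{i=1}^m\|L_i(\theta)\|_2$,*

$$\sqrt{2/\pi}\;\overline\psi_1(\theta)\le\psi_1(\theta)\le\overline\psi_1(\theta). \tag{4}$$

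2. *Case $p=2$: $\psi_2(\theta)=\|L(\theta)\|_F$, and the supremum defining $\psi_2(\theta)$ is attained.* ◁

**Proof** (*Case $p=1$*). For every $\delta\sim(0,I)$, the Cauchy–Schwarz inequality and (1) give $\mathrm E|L_i^\top z|\le\|L_i\|_2$. For standard normal $\delta$, each $L_i^\top z$ is normal, so Lemma 2 and (1) give $\mathrm E|L_i^\top z|\ge\sqrt{2/\pi}\,\|L_i\|_2$. Summing over $i$ yields (4).

(*Case $p=2$*). For every $\delta\sim(0,I)$, the Cauchy–Schwarz inequality and (1) give $\mathrm E\|Lz\|_2\le\|L\|_F$. The distribution of Lemma 1 gives equality. □

Minimizing over $\theta$, we obtain the following consequence for Problem 1.

**Corollary 1.** *The minimizers of $\psi_2$ are the solutions of the least-squares problem $\min_\theta\sum_{j=0}^q\|A_j\theta-b_j\|_2^2$. If $\bar\theta$ solves the second-order cone program $\min_\theta\overline\psi_1(\theta)$, then*

$$\sqrt{2/\pi}\;\overline\psi_1(\bar\theta)\le\inf_\theta\psi_1(\theta)\le\psi_1(\bar\theta)\le\overline\psi_1(\bar\theta).\qquad◁$$

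**Remark 1.** Neither constant in (4) can be improved independently of the dimensions. The upper bound is an equality for $m=1$, where $\psi_1=\psi_2$. The lower bound is treated in Appendix A. ◁

**Remark 2.** It is observed in [2, Remark 3] that the worst-case expected ℓ₂ residual and the expected squared ℓ₂ residual lead to the same estimate. Lemma 1 explains why: under a worst-case distribution the residual norm has zero variance. ◁

## 4. The residual at risk

We now prove Theorems 2 and 3 of [2]. Put $e\doteq e_{q+1}$ and $J\doteq ee^\top$. Both guarantees come from the classical quadratic-majorant argument (see, e.g., [7]). If

$$M\succeq0,\qquad\tau>0,\qquad\mathrm{Tr}\,M\le\tau\epsilon, \tag{5}$$

then Markov's inequality gives, for every $\delta\sim(0,I)$,

$$\mathrm{Prob}\{z^\top Mz\ge\tau\}\le\mathrm{Tr}\,M/\tau\le\epsilon. \tag{6}$$

### 4.1. The ℓ₂ residual

Exactness of the semidefinite program below is proved in [2] by moment duality and the S-procedure. Results for more general quadratic constraints are in [11,12]. We exhibit the matrix $M$ and the unfavorable distributions explicitly. For fixed $\theta$, define

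$$\rho\doteq\min_{\|x\|_2^2\le\epsilon/(1-\epsilon)}\|Bx+c\|_2^2,\qquad \hat\gamma\doteq\left(\frac{\|L\|_F^2-(1-\epsilon)\rho}{\epsilon}\right)^{1/2}. \tag{7}$$

The radicand is nonnegative because $\rho\le\|c\|_2^2$.

**Theorem 2.** *Let $p=2$, and consider the constraints (5) together with*

$$\begin{bmatrix}M-(\tau-\gamma^2)J&L^\top(\theta)\\L(\theta)&I\end{bmatrix}\succeq0. \tag{8}$$

*For each $\theta$ and $\gamma\ge0$:*

1. *if (5) and (8) hold for some $M,\tau$, then (2) holds;*
2. *if $\gamma>\hat\gamma$, then (5) and (8) hold for some $\tau$ and some $M\succ0$;*
3. *if $\gamma<\hat\gamma$, then (2) fails.*

*Consequently, the infimum of $\gamma^2$ over $(\theta,\gamma^2,M,\tau)$ subject to (5) and (8) is the square of the optimal value of Problem 2.* ◁

**Proof.** By a Schur complement, (8) means $M\succeq L^\top L+(\tau-\gamma^2)J$. Let $x$ attain the minimum in (7), and put $v=[x^\top\ 1]^\top$. Then $\|Lv\|_2^2=\rho$ and $\|v\|_2^2\le1/(1-\epsilon)$.

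(*Part 1*). If $\|Lz\|_2\ge\gamma$, then $z^\top Mz\ge\tau$. Now apply (6).

(*Part 2*). The first-order condition for a minimum over a ball gives $\lambda\ge0$ with $B^\top Lv=-\lambda x$, where $\lambda=0$ unless $\|v\|_2^2=1/(1-\epsilon)$. Thus $L^\top Lv=-\lambda v+\beta e$ for some scalar $\beta$. Multiplying by $v^\top$ shows that $\beta=\rho+\lambda/(1-\epsilon)$. Set

$$M=L^\top L-\beta J+\lambda\,vv^\top/\|v\|_2^2 .$$

Then $Mv=0$, and $y^\top My\ge0$ whenever $e^\top y=0$. Every vector is the sum of such a $y$ and a multiple of $v$, so $M\succeq0$. Moreover,

$$\mathrm{Tr}\,M=\|L\|_F^2-\beta+\lambda=\epsilon(\hat\gamma^2-\beta).$$

With $\tau=\gamma^2-\beta$ we therefore have (8) and $0\le\mathrm{Tr}\,M<\tau\epsilon$. Adding a small positive multiple of $I$ to $M$ makes it positive definite and preserves these inequalities.

(*Part 3*). Choose $\alpha\in(\epsilon,1)$ so close to $\epsilon$ that $(\|L\|_F^2-(1-\alpha)\rho)/\alpha>\gamma^2$. Since $(1-\alpha)\|v\|_2^2<1$, the matrix

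$$W\doteq\big(I-(1-\alpha)vv^\top\big)/\alpha$$

is positive definite. Its last diagonal entry is $1$, so $W=RR^\top$ for an upper triangular $R$ with last row $e^\top$. Lemma 1, applied to $LR$, gives a random vector $z'$ with last entry $1$, with $\mathrm E\,z'z'^\top=I$, and with

$$\|LRz'\|_2^2=\mathrm{Tr}\,LWL^\top=\big(\|L\|_F^2-(1-\alpha)\rho\big)/\alpha>\gamma^2 .$$

Independently of $z'$, let $z=Rz'$ with probability $\alpha$, and let $z=v$ otherwise. The last entry of $z$ is $1$, and $\mathrm E\,zz^\top=\alpha W+(1-\alpha)vv^\top=I$. This distribution is therefore admissible, and $\mathrm{Prob}\{\|Lz\|_2\ge\gamma\}\ge\alpha>\epsilon$.

Parts 1–3 show that, for each $\theta$, both (2) and the constraints (5), (8) have infimal level $\hat\gamma$. Taking the infimum over $\theta$ gives the last statement. □

### 4.2. The ℓ₁ residual

**Theorem 3.** *Let $p=1$. Suppose that (5) holds and that, for some diagonal $D\succ0$,*

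$$\begin{bmatrix}M-(\tau-2\gamma+\mathrm{Tr}\,D)J&L^\top(\theta)\\L(\theta)&D\end{bmatrix}\succeq0. \tag{9}$$

*Then (2) holds. Hence the infimum of $\gamma\ge0$ over $(\theta,\gamma,M,\tau,D)$ subject to these constraints is an upper bound on the optimal value of Problem 2.* ◁

**Proof.** Given $z$, choose $u\in\{-1,1\}^m$ with $u^\top Lz=\|Lz\|_1$, and note that $u^\top Du=\mathrm{Tr}\,D$. Evaluating the quadratic form (9) at $[z^\top\ {-u^\top}]^\top$ gives

$$z^\top Mz\ge\tau+2(\|Lz\|_1-\gamma).$$

Thus $\|Lz\|_1\ge\gamma$ implies $z^\top Mz\ge\tau$, and (6) applies. □

## 5. A numerical example

To illustrate Lemma 1, take $B=\mathrm{diag}(1,2)$ and $c=[2\ \ 2]^\top$, so that $\|L\|_F^2=13$. Equation (3) reads $t^2+4t=5$ on the first axis and $4t^2+8t=5$ on the second. The weights are $w_1=1/5$ and $w_2=4/5$. The resulting distribution is the following.

| $\delta$ | Probability | Residual $Lz$ |
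|---|---|---|
| $(1,0)$ | $1/6$ | $(3,2)$ |
| $(-5,0)$ | $1/30$ | $(-3,2)$ |
| $(0,1/2)$ | $2/3$ | $(2,3)$ |
| $(0,-5/2)$ | $2/15$ | $(2,-3)$ |

It has zero mean and identity covariance, and every residual has norm $\sqrt{13}=\psi_2$.

## 6. Conclusions

When only the mean and covariance of an affine perturbation are prescribed, the worst-case expected residual is governed by the Cauchy–Schwarz inequality. In the ℓ₂ case this inequality is an equality for a discrete distribution obtained from scalar quadratic equations. In the ℓ₁ case the normal distribution comes within a factor $\sqrt{2/\pi}$ of it, and no larger factor holds in all dimensions. The discrete construction also proves exactness of the ℓ₂ residual-at-risk program. For the ℓ₁ residual at risk we obtain an upper bound only, as in [2].

## Appendix A. Optimality of the constant

**Proposition 1.** *For every $\kappa>\sqrt{2/\pi}$ there are $m$, $q$ and $L\in\mathbb R^{m,q+1}$ with $\psi_1<\kappa\overline\psi_1$.* ◁

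**Proof.** Every matrix $L$ arises from some data, for instance with all $A_j=0$. Put $N=q+1$. Let $u_1,u_2,\dots$ be independent and uniform on the unit sphere of $\mathbb R^N$, and let $k_N=\mathrm E|e_1^\top u_1|$.

The functions $y\mapsto m^{-1}\sum_{i\le m}|u_i^\top y|$ are 1-Lipschitz. By the strong law of large numbers, almost surely they converge to $k_N$ on a countable dense subset of the sphere, and hence uniformly on the sphere. So for any $\eta>0$ there are $m$ and a matrix $L$ with $m$ unit rows such that

$$\|Ly\|_1\le(1+\eta)\,m\,k_N\|y\|_2\qquad\text{for all }y\in\mathbb R^N.$$

For this matrix $\overline\psi_1=m$. Since $\mathrm E\|z\|_2\le\sqrt N$ for every $\delta\sim(0,I)$, we get

$$\psi_1/\overline\psi_1\le(1+\eta)\,k_N\sqrt N .$$

It remains to show that $k_N\sqrt N\to\sqrt{2/\pi}$. Let $G$ be standard normal in $\mathbb R^N$. Its length and direction are independent, so $k_N\,\mathrm E\|G\|_2=\mathrm E|G_1|=\sqrt{2/\pi}$. Also,

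$$\mathrm E\left|\frac{\|G\|_2}{\sqrt N}-1\right|\le\mathrm E\left|\frac{\|G\|_2^2}{N}-1\right|\le\sqrt{2/N},$$

so $\mathrm E\|G\|_2/\sqrt N\to1$. Taking $N$ large and $\eta$ small completes the proof. □
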